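# A short proof that full parallel Boltzmann Machines can be used for Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Boltzmann machine that updates all its neurons at once asymptotically minimizes a pseudo energy in place of its quadratic energy. Faassen [5] proved that minimizing the pseudo energy is a bilinear problem, that this problem is NP-hard, and that a sequential machine with $n$ neurons can be replaced by a full parallel machine with $3n$ neurons and the same minima. We give a shorter, self-contained proof of this theorem. We arrange the $3n$ neurons in three layers so that every absolute value in the pseudo energy can be removed by inspection. The pseudo energy becomes a sum of five quadratic terms and a constant, and its minima can be read off. As in [5], no neuron has self feedback, and convergence refers to the zero temperature limit of the stationary distribution.

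## 1 Introduction

A Boltzmann machine $\mathcal B$ with $n$ neurons is given by a real symmetric $n\times n$ matrix $W$ with zero diagonal. A configuration $x\in\mathcal S=\{-1,1\}^n$ has the *energy* and the *local fields*

$$\mathcal H_x=-\frac12x^TWx,\qquad h_x(i)=\sum_{j=1}^n w_{ij}x_j .$$

Flipping neuron $i$ changes the energy by $2x_ih_x(i)$. When this neuron is updated at temperature $T>0$, it flips with probability

$$\frac{1}{1+\exp\left(2x_ih_x(i)/T\right)} . \tag{1}$$

We consider two ways of carrying out a trial:

1. the *sequential* machine updates one neuron, chosen uniformly at random;
2. the *synchronously full parallel* machine updates all neurons independently, using the fields of the current configuration.

The *limit distribution* of a machine is obtained by letting first the number of trials tend to infinity and then $T$ tend to zero. The machine *converges asymptotically* to the support of this distribution.

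In the sequential case the probabilities of a flip and of its reversal have the ratio $\exp(-2x_ih_x(i)/T)$. The stationary distribution is therefore proportional to $\exp(-\mathcal H_x/T)$, and the limit distribution is uniform on the minima of $\mathcal H$. (All minima in this paper are global.) The full parallel machine was analyzed by PERETTO [10] and by AARTS, KORST and ZWIETERING [1, 13]. It converges to the minima of the *pseudo energy*

$$\overline{\mathcal H}_x=-\sum_{i=1}^n|h_x(i)| ,$$

and these need not minimize $\mathcal H$.

FAASSEN [5] showed that $3n$ full parallel neurons can nevertheless do the work of $n$ sequential ones. That proof passes from the pseudo energy to a bilinear program, and from there to a minimum cut problem in a bipartite graph. It inserts gadgets into the graph, shows that a minimum cut does not split them, and translates the result back into a machine.

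If self feedback is allowed there is an easier remedy, which is to add a large diagonal to $W$. FAASSEN mentions it and sets it aside because the model has no diagonal. POLJAK and ROHN [11, 12] use a dominant diagonal to prove that bilinear optimization over sign vectors is NP-hard. Self feedback also underlies the parallel sampler of DAI PRA, SCOPPOLA and SCOPPOLA [4]. OKUYAMA et al. [9] and APOLLONIO et al. [2] realize it as a strong link between two copies of each neuron, with the two layers updated in turn. FUKUSHIMA-KIMURA et al. [6] prove that parallel annealing with sufficient self feedback reaches the minima of $\mathcal H$, and FUKUSHIMA-KIMURA and SAKAI [7] refine the amount that is needed. These dynamics differ from that of [5], where the diagonal is zero and every neuron is updated in every trial.

In this paper we keep the large diagonal, but place it in the off-diagonal blocks of a larger matrix, where the model permits it. The pseudo energy of the new machine can then be computed exactly for every configuration, and this one computation replaces the arguments about cuts. Section 2 derives the limit distribution. Section 3 gives the construction and ends with the theorem. We use only two outside facts: the convergence theorem for finite irreducible aperiodic Markov chains, and the NP-hardness of finding a maximum cut in a simple unweighted graph [8].

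## 2 Pseudo energy

The following calculation is standard (compare [4, 10]) and is included to make the proof complete.

By (1), an update in configuration $x$ leaves neuron $i$ in state $s_i$ with probability $\exp(s_ih_x(i)/T)\,/\,(2\cosh(h_x(i)/T))$. Hence the full parallel machine moves from $x$ to $s$ with probability

$$P_{xs}=\frac{\exp(s^TWx/T)}{Z_x},\qquad Z_x=\prod_i2\cosh\frac{h_x(i)}{T}.$$

All $P_{xs}$ are positive, and $Z_xP_{xs}=Z_sP_{sx}$ because $W$ is symmetric. So at fixed $T$ the chain converges to the distribution proportional to

$$Z_x=\exp\left(-\overline{\mathcal H}_x/T\right)\prod_i\left(1+e^{-2|h_x(i)|/T}\right).$$

As $T\downarrow0$ the last product tends to $2^{\nu(x)}$, where $\nu(x)$ is the number of fields that vanish at $x$. Thus the limit distribution is supported exactly on the minima of $\overline{\mathcal H}$, with weights proportional to $2^{\nu(x)}$. In particular it is uniform on the minima if no field vanishes at any of them.

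## 3 Bilinear programming and a machine with three layers

**The bilinear problem.** Put $\widetilde{\mathcal H}_{s,x}=-s^TWx=-\sum_is_ih_x(i)$ for $s,x\in\mathcal S$. Since the signs $s_i$ can be chosen independently,

$$\overline{\mathcal H}_x=\min_{s\in\mathcal S}\widetilde{\mathcal H}_{s,x}. \tag{2}$$

The minimum is attained when $s_i$ is the sign of $h_x(i)$, with either sign allowed if the field is zero. So the two functions have the same minimum value, and $x$ minimizes $\overline{\mathcal H}$ if and only if some pair $(s,x)$ minimizes $\widetilde{\mathcal H}$.

**The construction.** Given $W$, let

$$d_i=1+\sum_{j=1}^n|w_{ij}|,\qquad A=W+\operatorname{diag}(d_1,\dots,d_n),\qquad
\widetilde W=\begin{pmatrix}0&A&I\\A&0&I\\I&I&0\end{pmatrix}, \tag{3}$$

where $I$ is the $n\times n$ identity matrix. The matrix $\widetilde W$ is symmetric with zero diagonal, so it defines a full parallel machine $\widetilde{\mathcal B}$ with $3n$ neurons. In a configuration $(x,y,z)\in\mathcal S^3$ its three layers have the fields $Ay+z$, $Ax+z$ and $x+y$.

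If $\sigma=\pm1$ and $|t|\le c$, then $|c\sigma+t|=c+\sigma t$. By the choice of $d_i$ this rule applies to every field of $\widetilde{\mathcal B}$. With $h$ and $\mathcal H$ still referring to $W$, it gives

$$\begin{aligned}
|(Ay+z)_i|&=|d_iy_i+(h_y(i)+z_i)|=d_i+y_ih_y(i)+y_iz_i,\\
|(Ax+z)_i|&=|d_ix_i+(h_x(i)+z_i)|=d_i+x_ih_x(i)+x_iz_i,\\
|x_i+y_i|&=1+x_iy_i .
\end{aligned} \tag{4}$$

We sum over $i$ and use $\sum_ix_ih_x(i)=-2\mathcal H_x$. The pseudo energy of $\widetilde{\mathcal B}$ is then

$$\boxed{\;\overline{\mathcal H}_{(x,y,z)}=2\mathcal H_x+2\mathcal H_y-x^Ty-y^Tz-x^Tz-C\;} \tag{5}$$

with the constant $C=n+2\sum_id_i$.

The first two terms are smallest exactly when $x$ and $y$ minimize $\mathcal H$. The next three are smallest exactly when $x=y=z$. These conditions can be met together, so the minima of (5) are precisely the triples $(x,x,x)$ in which $x$ minimizes $\mathcal H$. At such a triple each expression in (4) is at least $2$, so no field vanishes. By section 2, the limit distribution of $\widetilde{\mathcal B}$ is uniform on these triples.

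**Hardness.** Let $-W$ be the adjacency matrix of a simple graph with $n$ vertices and $m$ edges. Then $\mathcal H_x=m-2\operatorname{cut}(x)$, where $\operatorname{cut}(x)$ counts the edges $\{i,j\}$ with $x_i\ne x_j$. The entries of $\widetilde W$ are integers of absolute value at most $n$, computable in polynomial time. By (2), a solution of the bilinear problem for $\widetilde W$ contains a minimum of (5), and the first layer of that minimum is a maximum cut.

We have now proved all three parts of Theorem 1 of [5].

**Theorem 1** *Consider a sequential Boltzmann machine $\mathcal B$ with $n$ neurons and a real symmetric connection matrix $W$ with zero diagonal. The synchronously full parallel machine with the same matrix converges asymptotically to the minima of $\overline{\mathcal H}$, and the following statements hold.*

*i) The problem of minimizing $\overline{\mathcal H}_x$ over $x\in\{-1,1\}^n$ is equivalent, through (2), to that of minimizing $\widetilde{\mathcal H}_{s,x}=-s^TWx$ over $s,x\in\{-1,1\}^n$.*

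*ii) With $W$ as input, it is NP-hard to find a minimum of $\widetilde{\mathcal H}$ or of $\overline{\mathcal H}$.*

*iii) The synchronously full parallel machine $\widetilde{\mathcal B}$ defined by (3) has $3n$ neurons and converges asymptotically to the same minima as $\mathcal B$. More precisely, its limit distribution is uniform on the configurations $(x,x,x)$ in which $x$ is a minimum of $\mathcal H$.*

## 4 Interpretation

Nothing in this section is needed for the theorem.

**Comparison with the earlier proof.** Several ingredients of (3) are known. The dominant diagonal comes from the work discussed in section 1. The bipartite double of a network was used by BRUCK [3] and in [5] as a tool of analysis, and in [2, 9] with links between the copies. Representing a neuron by a triangle is FAASSEN's idea. Our contribution is the arrangement (3) and the identity (5).

In [5] one corner of each triangle carries all the original links, and the minima are located by comparing cuts in an auxiliary graph with $6n$ vertices. In (3) every neuron has one link at least as heavy as all its other links together. The neighbor on that link determines the sign of the field whenever the field is nonzero. For this reason we need no auxiliary graph, no comparison of cuts and no distinction of cases, and the proof of iii) does not use i).

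Both constructions compute their weights locally and preserve sparsity. If $\mathcal B$ has $m$ links, our machine has $2m+3n$ links, against $m+3n$ in [5]. Our triangles have the weights $d_i,1,1$, while those of [5] have three equal weights exceeding $\frac12\sum_j|w_{ij}|$.

**The third layer.** If the layer $z$ is deleted, the computation (4) gives the pseudo energy $2\mathcal H_x+2\mathcal H_y-2\sum_id_i$, and every field has absolute value at least $1$. In the limit distribution, $x$ and $y$ are then independent and uniform on the minima of $\mathcal H$. This is the familiar decoupling of parallel dynamics on a bipartite graph (see the introduction of [4]). So $2n$ neurons suffice for ii), and also for optimization if the answer is read from one layer. The third layer only makes the copies agree.

**Bias terms.** The same proof covers the energy $E_x=-\frac12x^TWx+b^Tx$, whose fields are $h_x(i)=(Wx)_i-b_i$. In section 2 the symmetric quantity is now $\exp(-b^Tx/T)Z_xP_{xs}$, so the pseudo energy is $b^Tx-\sum_i|h_x(i)|$. Increase $d_i$ by $|b_i|$ and give $\widetilde{\mathcal B}$ the bias $(b,b,0)$. The absolute values of its fields are again the right-hand sides of (4). Since $b^Tx-\sum_ix_ih_x(i)=2E_x$, identity (5) and statement iii) hold with $E$ in place of $\mathcal H$.

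**Vanishing fields.** Section 2 of [5] describes the limit distribution of every full parallel machine as uniform, but the factor $2^{\nu(x)}$ cannot be dropped in general. Take five neurons whose only links are

$$w_{13}=w_{23}=w_{14}=w_{24}=1,\qquad w_{15}=2,\qquad w_{25}=-2 .$$

The fields of neurons $3,4,5$ have the absolute values $(2,2,0)$ if $x_1=x_2$ and $(0,0,4)$ otherwise. The other two fields do not depend on $x_1$. Flipping $x_1$ therefore preserves $\overline{\mathcal H}$ and changes $\nu$ by one, so the minima have unequal weights. This does not affect the theorem of [5], but it is the reason we checked the fields at the minima in section 3.

## 5 Conclusion

Every quadratic energy on $n$ neurons appears explicitly in the pseudo energy of a full parallel machine with three layers and no self feedback. Both the NP-hardness of the bilinear problem and the convergence to the original minima follow from the identity (5). Like the theorem of [5], the convergence statement is asymptotic. We make no claim about the speed of the new machine, and the simulations reported in [5] concern a different construction.
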